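\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\renewcommand{\labelenumi}{(\textit{\roman{enumi}})}

\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\sm}{\setminus}
\newcommand{\es}{\varnothing}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\oo}{\mathrel{\circ\!\!-\!\!\circ}}
\newcommand{\oto}{\mathrel{\circ\!\!\to}}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\ba}{bar}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pre}{pre}

\title{A weighted \textit{m}-connecting imset and factorization\\ for ADMG models}
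\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Acyclic directed mixed graph (ADMG) models describe the conditional independences that remain when some variables of a directed acyclic graph (DAG) model are hidden. Andrews, Cooper, Richardson and Spirtes characterized these models, for positive measures, by one equation. Their equation carries an adjustment term that an algorithm produces from an ordering of the vertices, and they left open whether this term is needed.

In this paper, we replace that term by explicit product weights. The resulting factorization is equivalent to the global Markov property for every ADMG, uses no ordering, and does not require positivity. Its expected defect bounds the conditional mutual information of every \textit{m}-separation. One choice of weights gives each Markov equivalence class a closed-form structural imset that induces exactly its independence model and extends the standard imsets of DAGs and simple ancestral graphs. We also answer the open question: the unadjusted equation fails, even for positive multinomial measures on bi-directed paths and cycles.
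\end{abstract}

\textit{Keywords:} ADMG models, standard imset, factorization criterion

\section{Introduction}

Much of the convenience of directed acyclic graph (DAG) models comes from one fact: a single product formula is equivalent to all of their conditional independence constraints. The exponents in this formula make up the standard imset of the DAG, which labels its Markov equivalence class and gives closed-form scores \citep{studeny}. In the presence of latent variables, the corresponding graphs are acyclic directed mixed graphs (ADMGs) \citep{r03}. The factorization of \citet{r09} for these graphs has an equation for each ancestral set.

\citet{acrs} reduced it to one equation. They expand the log density into interaction terms and keep those indexed by the parameterizing sets of the graph. To prove equivalence with the global Markov property for positive measures, they subtract an adjustment term, computed by inclusion--exclusion along an order of the vertices. They show that their proof breaks down without this term, and leave open whether the equivalence does (their Appendix B.1).

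\citet{he24} studied the imset of the unadjusted equation as a candidate standard imset for maximal ancestral graphs (MAGs). It has a closed form and depends only on the Markov equivalence class. They prove that it induces the correct model for simple MAGs, whose heads have at most two vertices, and for a class of bi-directed graphs, but not in general. For general MAGs they construct another imset from a refined Markov property. That imset induces the correct model, but again depends on an order \citep{hescore}. Thus the closed form is known to work only for special graphs, and the general constructions are algorithmic and order-dependent.

In this paper, we show that a product weight repairs the closed form for all graphs. Let $h_v$ be the size of the largest head containing $v$. Our main result (Theorem \ref{thm:main}) is that a measure with a density satisfies the global Markov property if and only if
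\[
    \sum_{N \text{ constrained}} \ \prod_{v \notin \an(N)} \max(1, h_v-1) \; \phi_N(x) = 0 \quad \text{almost surely},
\]
where $\phi_N$ is the interaction term of $N$. For simple MAGs every weight is one, so the simple-MAG theorem of Hu and Evans is a special case. We prove three further facts:
\begin{itemize}
    \item the expectation of the left side bounds the conditional mutual information of every \textit{m}-separation, with constant one (Theorem \ref{thm:main});
    \item the weights can be chosen to depend only on the equivalence class (Theorem \ref{thm:class});
    \item the weights cannot be dropped, even for positive measures (Theorem \ref{thm:need}), and a common base for them must grow linearly with the head size (Proposition \ref{prop:sharp}).
\end{itemize}

Section \ref{sec:back} fixes notation and recalls earlier results. Section \ref{sec:main} presents the weighted imset and factorization, Section \ref{sec:score} derives a scoring criterion, and Section \ref{sec:disc} discusses what remains open. The proofs are collected in the appendix.

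\section{Background}
\label{sec:back}

Throughout, $V$ is a finite set of variables. Lowercase letters stand for vertices or singletons, and juxtaposition of sets means union.

\subsection{Acyclic Directed Mixed Graphs}

An ADMG $\G$ on $V$ has directed and bi-directed edges and no directed cycle. We write $\G_A$ for the subgraph induced by $A$, $\pa(S)$ for the parents of $S$, and $\an(S) \supseteq S$ for its ancestors. A set $A$ is \textit{ancestral} if $\an(A) = A$. The \textit{barren subset} $\ba(S)$ consists of the members of $S$ with no other descendant in $S$. Vertices joined by a bi-directed edge are \textit{siblings}, and the components formed by these edges are \textit{districts}. A total order is \textit{consistent} if parents precede their children; $\pre(b)$ then denotes the vertices up to and including $b$.

\begin{defn}[\textit{head}]
A non-empty set $H$ is a \textit{head} if $\ba(H) = H$ and $H$ lies in one district of $\G_{\an(H)}$.
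\end{defn}

\begin{defn}[\textit{closure}]
Let $A$ be ancestral and $b \in \ba(A)$. If $D$ is the district of $b$ in $\G_A$, then $\cl_A(b) \equiv D \cup \pa(D)$. This set increases with $A$.
\end{defn}

\subsection{Graphical Conditional Independence}

Let $\mathcal T(V)$ be the set of triples $\seq{X,Y \mid Z}$ of disjoint subsets of $V$, and let $\I(\G)$ be the set of those that are \textit{m}-separations in $\G$. It is closed under symmetry, decomposition and weak union. ADMGs with the same \textit{m}-separations are \textit{Markov equivalent}. In the \textit{augmented graph} of $\G_A$, two vertices are adjacent if they are joined in $\G_A$ by a path whose inner vertices are all colliders.

\begin{prop}[\citealp{r03}]
\label{prop:aug}
$\seq{X,Y \mid Z} \in \I(\G)$ if and only if $Z$ separates $X$ from $Y$ in the augmented graph of $\G_{\an(XYZ)}$.
\end{prop}

\noindent If $A$ is ancestral and $b \in \ba(A)$, then $\cl_A(b)$ is complete in the augmented graph of $\G_A$ and contains all neighbors of $b$. Hence
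\begin{equation}
\label{eq:local}
    \seq{b,\; A \sm \cl_A(b) \mid \cl_A(b) \sm b} \in \I(\G).
\end{equation}

\begin{defn}[\textit{constrained and parameterizing sets}]
A triple $\seq{X,Y \mid Z}$ \textit{covers} $S$ if $S \subseteq XYZ$ and $S$ meets both $X$ and $Y$. The \textit{constrained sets} $\N(\G)$ are those covered by an \textit{m}-separation. The other non-empty sets are the \textit{parameterizing sets} $\M(\G)$.
\end{defn}

\begin{prop}[\citealp{he20,acrs}]
\label{prop:constrained}
If $b \in \ba(S)$, then $S \in \N(\G)$ if and only if $S \not\subseteq \cl_{\an(S)}(b)$. The heads are exactly the barren subsets of the parameterizing sets.
\end{prop}

\noindent In a bi-directed graph, the constrained sets are the disconnected ones.

\subsection{Integer-valued Multisets}

An \textit{imset} is an integer-valued function on the subsets of $V$. Let $n_\G$ be the indicator of $\N(\G)$, so that $1 - n_\G$ is the \textit{m}-connecting imset. For $\tau = \seq{X,Y \mid Z}$, let $\delta_\tau = \delta_{X,Y \mid Z}$ be the indicator of the sets covered by $\tau$. These indicators obey the chain rule
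\begin{equation}
\label{eq:chain}
    \delta_{X,YW \mid Z} = \delta_{X,Y \mid Z} + \delta_{X,W \mid YZ}.
\end{equation}
The M\"obius transform $(\mu a)(S) \equiv \sum_{T \supseteq S} (-1)^{|T \sm S|} a(T)$ sends $\delta_\tau$ to the semi-elementary imset $u_\tau$. An imset $u$ is \textit{structural} if it is a non-negative rational combination of semi-elementary imsets. Its model $\I(u)$ consists of the triples $\tau$ such that $ku - u_\tau$ is structural for some positive integer $k$ \citep{studeny}. The standard imset of \citet{he24} is $\mu n_\G$, and for a DAG it equals Studen\'y's.

\subsection{Probabilistic Terms}

Every probability measure $P$ below has a density $f$ with respect to a $\sigma$-finite product measure, and is \textit{positive} if $f > 0$. It satisfies the \textit{global Markov property} if every \textit{m}-separation is a conditional independence in $P$. The marginal densities $f_S$, with $f_\es = 1$, are positive and finite $P$-almost surely. We may therefore define
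\[
    \phi_S \equiv \sum_{T \subseteq S} (-1)^{|S \sm T|} \log f_T, \qquad \text{so that} \qquad \log f_S = \sum_{T \subseteq S} \phi_T.
\]
For $\tau = \seq{X,Y \mid Z}$ it follows that
\[
    \phi_\tau \equiv \sum_S \delta_\tau(S)\, \phi_S = \log \frac{f_{XYZ}\, f_Z}{f_{XZ}\, f_{YZ}}.
\]
The conditional mutual information $I_P(\tau) \equiv \E_P \phi_\tau$ is a Kullback--Leibler divergence. Thus $\phi_\tau$ has an integrable negative part and $I_P(\tau) \in [0,\infty]$. The independence $\tau$ holds in $P$ exactly when $I_P(\tau) = 0$, and then $\phi_\tau = 0$ almost surely.

\begin{thm}[\citealp{acrs}, Theorem 3.2]
\label{thm:old}
Let $\leq$ be a consistent order and $e_\G^{\leq}$ the exclusion imset returned by their algorithm \textsc{NIE}. A positive measure satisfies the global Markov property if and only if, almost everywhere,
\[
    \log f = \sum_{M \in \M(\G)} \phi_M - \sum_S e_\G^{\leq}(S)\, \phi_S.
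\]
\end{thm}

\section{The Weighted \textit{m}-connecting Imset}
\label{sec:main}

In this section, we attach a number to each vertex and weight a set by the product of these numbers over its non-ancestors.

\begin{defn}[\textit{passive vertex}]
A vertex $v$ is \textit{passive} if $\cl_{A \sm v}(b) = \cl_A(b) \sm v$ whenever $A$ is ancestral and $b$, $v$ are distinct members of $\ba(A)$. Otherwise it is \textit{active}.
\end{defn}

\begin{defn}[\textit{admissible weight}]
Real numbers $\kappa_v \geq 1$ $(v \in V)$ are \textit{admissible bases} if
\begin{equation}
\label{eq:adm}
    \sum_{v \in H \sm b,\ v \text{ active}} \frac{1}{\kappa_v} \leq 1 \qquad \text{for every head $H$ and every $b \in H$}.
\end{equation}
The corresponding \textit{admissible weight} is $w(S) \equiv \prod_{v \notin \an(S)} \kappa_v$.
\end{defn}

\noindent The \textit{default bases} $\kappa_v = \max(1, h_v - 1)$ are admissible, since $\kappa_v \geq |H| - 1$ for $v \in H$. So are any larger bases, such as $\kappa_v = |V|$. The exemption of passive vertices is used only in Section \ref{sec:class}.

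\subsection{The Weighted Factorization}

The factorization rests on the following properties of the pointwise product $w\, n_\G$.

\begin{prop}
\label{prop:cone}
Let $\G$ be an ADMG with admissible weight $w$. Then:
\begin{enumerate}
    \item $w\, n_\G$ is a non-negative combination of the $\delta_\tau$ with $\tau \in \I(\G)$;
    \item for each $\tau \in \I(\G)$, the difference $w\, n_\G - \delta_\tau$ is a non-negative combination of the $\delta_\sigma$ with $\sigma \in \mathcal T(V)$;
    \item if the bases are integers, then $u = \mu(w\, n_\G)$ is a structural imset and $\I(u) = \I(\G)$.
\end{enumerate}
\end{prop}

\noindent By (\textit{i}), the \textit{defect}
\[
    D_\G(P) \equiv \E_P \sum_{N \in \N(\G)} w(N)\, \phi_N
\]
is well defined in $[0,\infty]$. Our main theorem follows.

\begin{thm}
\label{thm:main}
Let $\G$ be an ADMG with admissible weight $w$, and let $P$ be a probability measure, not necessarily positive. Then
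\begin{equation}
\label{eq:bound}
    I_P(\tau) \leq D_\G(P) \qquad \text{for all } \tau \in \I(\G),
\end{equation}
and the following are equivalent:
\begin{enumerate}
    \item $\displaystyle \log f = \sum_{M \in \M(\G)} \phi_M - \sum_{N \in \N(\G)} [w(N) - 1]\, \phi_N$ \quad $P$-almost surely;
    \item $D_\G(P) = 0$;
    \item $P$ satisfies the global Markov property for $\G$.
\end{enumerate}
\end{thm}

Statement (\textit{i}) has the form of Theorem \ref{thm:old}, with the explicit function $(w-1)\, n_\G$ in place of $e_\G^{\leq}$. For measures of finite multiinformation, positivity could already be avoided by applying Theorem 4.1 of \citet{studeny} to the earlier imsets. The main new points are therefore the formula, its independence of any order, and the bound \eqref{eq:bound}. That bound is an equality for two isolated vertices.

With the default bases, only vertices that lie in a head of size three or more contribute to the weights. If there are none, the adjustment vanishes, and for a DAG (\textit{i}) is the recursive factorization. For the bi-directed 6-cycle, where $\mu n_\G$ is not structural \citep{acrs}, all default bases equal five. The model is then defined by the equation
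\[
    25 \sum_{|N| = 2} \phi_N + 5 \sum_{|N| = 3} \phi_N + \sum_{|N| = 4} \phi_N = 0,
\]
in which $N$ ranges over the disconnected sets.

The weights also have a probabilistic meaning. Keep each vertex $v$ independently with probability $1/\kappa_v$, and let $\mathbf A$ be the largest ancestral set of kept vertices. Then $\Pr(S \subseteq \mathbf A) = w(S)/w(\es)$, so (\textit{i}) can be written
\[
    \sum_{A} \Pr(\mathbf A = A) \log f_A = \sum_{M \in \M(\G)} \Pr(M \subseteq \mathbf A)\, \phi_M.
\]
This is the unadjusted equation, averaged over a random ancestral margin.

\subsection{Markov Equivalence}
\label{sec:class}

A standard imset should be the same for Markov equivalent graphs, but ancestors and heads vary within a class. Summing $u_\tau$ over all \textit{m}-separations gives invariance, but not the standard imset of a DAG. We obtain both by counting groups of vertices.

Every ADMG is Markov equivalent to a directed MAG. The \textit{partial ancestral graph} (PAG) of the class displays the edge marks shared by all such MAGs and has a circle in place of every other mark. Its edges are of the types $\to$, $\leftrightarrow$, $\oto$ and $\oo$. The components formed by the $\oo$ edges are called \textit{buckets}.

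\begin{defn}[\textit{class weight}]
Draw an arrow from one bucket to another if the PAG has an edge $a \to b$ or $a \oto b$ with $a$ in the first and $b$ in the second. Let $k(S)$ count the buckets from which no bucket meeting $S$ can be reached along zero or more arrows. Let $h^*$ be the minimum, over ADMGs in the class, of the size of the largest head. The \textit{class weight} is
\[
    w^*(S) \equiv \max(1, h^* - 1)^{k(S)}.
\]
\end{defn}

\begin{thm}
\label{thm:class}
For every ADMG $\G$, the conclusions of Proposition \ref{prop:cone} and Theorem \ref{thm:main} hold with $w = w^*$. Moreover, the structural imset $u^*_\G \equiv \mu(w^* n_\G)$ satisfies:
\begin{enumerate}
    \item $u^*_\G = u^*_{\G'}$ if and only if $\G$ and $\G'$ are Markov equivalent;
    \item $u^*_\G = \mu n_\G$ if $\G$ is Markov equivalent to a DAG or to a simple MAG.
\end{enumerate}
\end{thm}

\subsection{Necessity of the Weights}

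An imset that is not structural might still give a valid equation, because an identity that holds at every point says much more than its expectation does. This is why the 6-cycle did not settle the question of Andrews et al. The next result does.

\begin{thm}
\label{thm:need}
Let $\G$ be a bi-directed graph with an induced path on $1157$ vertices, such as a long path or cycle. There is a positive measure on a finite state space that satisfies
\[
    \log f(x) = \sum_{M \in \M(\G)} \phi_M(x) \qquad \text{for all } x,
\]
but violates the global Markov property for $\G$.
\end{thm}

If the largest head has $h \geq 2$ vertices, then the common base $h - 1$ is admissible. Over all graphs this is optimal up to a constant factor, and no structural imset can avoid exponentially large weights.

\begin{prop}
\label{prop:sharp}
\leavevmode
\begin{enumerate}
    \item For every multiple $h \geq 20$ of ten, there is a bi-directed graph whose largest head has size $h$ with the following property. If all bases equal a rational $\kappa \in [1, h/11]$, then $D_\G$ is negative at some binary measure, and equation (\textit{i}) of Theorem \ref{thm:main} does not imply the global Markov property.
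    \item For every even $p \geq 4$, there is a bi-directed graph on $p$ vertices such that every structural imset $\mu a$ with $\I(\mu a) = \I(\G)$ has $\max_S a(S) \geq 2^{p/2}/p^2$.
\end{enumerate}
\end{prop}

\section{Consistent Scoring Criterion}
\label{sec:score}

Following \citet{acrs} and \citet{he24}, we turn the factorization into a score. Consider $n$ independent observations from a positive multinomial or non-degenerate Gaussian measure $P$. Let $\hat P$ be the unconstrained maximum likelihood estimate, $\ell(\hat P)$ its log-likelihood, and $\dim(\G)$ the dimension of the model of $\G$. Using the class weight, define
\[
    \mathrm{BIC}_{\mathrm W}(\G) \equiv \ell(\hat P) - n\, D_\G(\hat P) - \frac{\dim(\G)}{2} \log n.
\]
Here $D_\G(\hat P)$ is a linear combination of marginal entropies. By Theorem \ref{thm:class}, the score is constant on Markov equivalence classes and equals the usual BIC for DAGs.

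\begin{prop}
\label{prop:score}
Let $P$ satisfy the global Markov property for $\G$. If $P$ violates it for $\G'$, or if $\dim(\G) < \dim(\G')$, then $\Pr[\mathrm{BIC}_{\mathrm W}(\G) > \mathrm{BIC}_{\mathrm W}(\G')] \to 1$ as $n \to \infty$.
\end{prop}

\section{Discussion}
\label{sec:disc}

The \textit{m}-connecting factorization needs an adjustment, and a product weight on the constrained sets is enough. The weighted formula treats DAGs, simple MAGs and general ADMGs together, and yields a standard imset for every Markov equivalence class.

Condition \eqref{eq:adm} is sufficient but not necessary for a given graph. In particular, Theorem \ref{thm:main} does not subsume the unadjusted equation that \citet{acrs} state for graphs whose parameterizing sets have at most five vertices. The weighted formula may also involve exponentially many margins. We do not know whether the unadjusted equation is valid for the 6-cycle itself, or for Gaussian measures on every ADMG.

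\appendix

\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:constrained}}]
If $S \not\subseteq \cl_{\an(S)}(b)$, then \eqref{eq:local} with $A = \an(S)$ covers $S$. Otherwise $S$ is complete in the augmented graph of every ancestral set containing it, and by Proposition \ref{prop:aug} no \textit{m}-separation covers it. In this second case, the members of $\ba(S)$ have no children in $\an(S)$ and so lie in the district of $b$. Hence $\ba(S)$ is a head. Conversely, a head is parameterizing by the first statement and is its own barren subset.
\end{proof}

\subsection{The Weighted Factorization}

Fix a consistent order. Let $A$ be a non-empty ancestral set with last vertex $b$, and put
\[
    Q(A) \equiv \{ v \in \pre(b) \sm A : \pa(v) \subseteq A \}.
\]
For $K \subseteq Q(A)$, the set $AK$ is ancestral with last vertex $b$, and $bK \subseteq \ba(AK)$. Define
\[
    C_K \equiv \cl_{AK}(b) \cap A, \qquad d_{A,K} \equiv \delta_{b,\; A \sm C_K \,\mid\, C_K \sm b}.
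\]
Thus $d_{A,K}(S) = 1$ exactly when $b \in S \subseteq A$ and $S \not\subseteq \cl_{AK}(b)$. The sets $C_K$ increase with $K$, starting from $C_\es = \cl_A(b)$. By \eqref{eq:local} and weak union, the triple defining $d_{A,K}$ is an \textit{m}-separation.

The first lemma is an alternating expansion. Unweighted expansions of this kind appear in \citet{acrs} and \citet{he24}.

\begin{lem}
\label{lem:expand}
We have $w\, n_\G = \sum_A T_A$, where $A$ ranges over the non-empty ancestral sets and
\[
    T_A \equiv \sum_{K \subseteq Q(A)} (-1)^{|K|}\, w(AK)\, d_{A,K}.
\]
\end{lem}

\begin{proof}
Both sides vanish at $\es$. Let $S$ have last vertex $b$. Only sets $A$ with last vertex $b$ contribute at $S$. Putting $B = AK$ gives a bijection from the corresponding pairs $(A,K)$ to the pairs $(B,K)$ in which $B$ is ancestral with last vertex $b$ and $K \subseteq \ba(B) \sm b$. Therefore
\[
    \sum_A T_A(S) = \sum_{B \,:\, S \subseteq B,\ S \not\subseteq \cl_B(b)} w(B) \sum_{K \subseteq \ba(B) \sm S} (-1)^{|K|}.
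\]
The inner sum is zero unless $\ba(B) \subseteq S$, that is, unless $B = \an(S)$. By Proposition \ref{prop:constrained}, what remains is $w(S)\, n_\G(S)$.
\end{proof}

The second lemma uses admissibility to absorb the negative terms.

\begin{lem}
\label{lem:pair}
Each $T_A$ is a non-negative combination of the $\delta_\tau$ with $\tau \in \I(\G)$.
\end{lem}

\begin{proof}
Write $t_v = 1/\kappa_v$, $t_K = \prod_{v \in K} t_v$ and $d_K = d_{A,K}$, so that $w(AK) = w(A)\, t_K$. Let $D$ be the district of $b$ in the subgraph induced by $A \cup Q(A)$, and let $L$ be the set of active vertices in $D \cap Q(A)$. The set $\ba(D)$ is a head containing $bL$. Hence \eqref{eq:adm} gives $\sum_{v \in L} t_v \leq 1$.

If $v \in K \sm L$, then $v$ is passive or lies outside the district of $b$ in $\G_{AK}$. In either case $C_{K \sm v} = C_K$. It follows that $d_K = d_{K \cap L}$, and so
\[
    T_A = w(A) \prod_{v \in Q(A) \sm L} (1 - t_v) \; \sum_{K \subseteq L} (-1)^{|K|}\, t_K\, d_K.
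\]
The factor in front is non-negative. The last sum equals
\[
    \sum_{\substack{K \subseteq L \\ |K| \text{ even}}} t_K \Bigg[ \bigg( 1 - \sum_{v \in L \sm K} \frac{t_v}{|K|+1} \bigg) d_K + \sum_{v \in L \sm K} \frac{t_v}{|K|+1}\, (d_K - d_{Kv}) \Bigg].
\]
Indeed, an even set $K$ receives the coefficient $t_K$, and an odd set $J$ receives $-t_J/|J|$ once for each of its members. The coefficients of $d_K$ and of $d_K - d_{Kv}$ in this display are non-negative. Finally, \eqref{eq:chain} gives
\[
    d_K - d_{Kv} = \delta_{b,\; C_{Kv} \sm C_K \,\mid\, C_K \sm b},
\]
and this triple is an \textit{m}-separation by decomposition.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cone}}]
(\textit{i}): Combine Lemmas \ref{lem:expand} and \ref{lem:pair}.

\medskip\noindent
(\textit{ii}): Write $a \succeq a'$ if $a - a'$ is a non-negative combination of the $\delta_\sigma$ with $\sigma \in \mathcal T(V)$. If $A = \pre(b)$, then $Q(A) = \es$ and $T_A = w(A)\, d_{A,\es}$ with $w(A) \geq 1$. The two lemmas therefore give
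\begin{equation}
\label{eq:prefix}
    w\, n_\G \succeq \sum_{b \in V} d_{\pre(b),\es}.
\end{equation}
The left side involves no order, so we may choose the order to suit $\tau$. What remains is a chain-rule argument, known for DAGs \citep{kenig}.

Let $\tau = \seq{X,Y \mid Z}$ and $A = \an(XYZ)$. By Proposition \ref{prop:aug}, $A \sm Z$ splits into sets $X' \supseteq X$ and $Y' \supseteq Y$ with no edge between them in the augmented graph of $\G_A$. By \eqref{eq:chain} and symmetry, $\delta_{X',Y' \mid Z} \succeq \delta_\tau$. Take a consistent order in which $A$ is an initial segment.

Fix $b \in A$ and put $R = \pre(b)$. The set $\cl_R(b)$ is complete in the augmented graph of $\G_A$, so it misses $X'$ or $Y'$. Let $W$ be the intersection of $R$ with one that it misses; note that $b \notin W$. Among sets with last vertex $b$, those covered by $\seq{X',Y' \mid Z}$ have indicator
\[
    a_b = \delta_{b,\, W \,\mid\, R \sm Wb} - \mathbf 1[b \in Z]\; \delta_{b,\, W \,\mid\, (Z \cap R) \sm b}.
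\]
Since $W \subseteq R \sm \cl_R(b)$, the chain rule gives $d_{R,\es} \succeq \delta_{b,\, W \mid R \sm Wb} \succeq a_b$. Summing over $b \in A$ and using \eqref{eq:prefix} yields $w\, n_\G \succeq \delta_{X',Y' \mid Z} \succeq \delta_\tau$.

\medskip\noindent
(\textit{iii}): With integer bases, $u$ is an imset and all coefficients above are rational. So $u$ is structural by (\textit{i}), and $\I(\G) \subseteq \I(u)$ by (\textit{ii}). There is a Gaussian measure $P$ whose conditional independences are exactly $\I(\G)$ \citep{rs}, and $D_\G(P) = 0$ by (\textit{i}). If $ku - u_\tau$ is structural, then $k\, w\, n_\G \succeq \delta_\tau$. Hence $I_P(\tau) \leq k D_\G(P) = 0$, and $\tau \in \I(\G)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Put $\Phi = \sum_{N \in \N(\G)} w(N)\, \phi_N$. Since $\log f = \sum_S \phi_S$, statement (\textit{i}) says that $\Phi = 0$ almost surely, which implies (\textit{ii}).

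For $\tau \in \I(\G)$, Proposition \ref{prop:cone}(\textit{ii}) gives $\Phi = \phi_\tau + \sum_\sigma k_\sigma \phi_\sigma$ with all $k_\sigma \geq 0$. Every term has an integrable negative part and a non-negative expectation. This proves \eqref{eq:bound}, and hence that (\textit{ii}) implies (\textit{iii}).

Under (\textit{iii}), $\phi_\tau = 0$ almost surely for all $\tau \in \I(\G)$. Then $\Phi = 0$ almost surely by Proposition \ref{prop:cone}(\textit{i}).
\end{proof}

\subsection{Markov Equivalence}

We use three published facts.
\begin{itemize}
    \item[(a)] Every ADMG is Markov equivalent to a directed MAG with the same ancestor relations. Markov equivalent MAGs have the same adjacencies and unshielded colliders \citep{rs,he20}.
    \item[(b)] Every directed MAG is Markov equivalent to a directed MAG that retains all of its directed edges and whose bi-directed edges are all bi-directed in the PAG \citep{zs}.
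    \item[(c)] If a PAG contains $a \sto b$ and an edge between $b$ and $c$ with a circle at $b$, then it contains $a \sto c$. If the first edge is $a \to b$, then the last is not $a \leftrightarrow c$ \citep[Lemma A.1]{zhang}. Here $*$ stands for any mark.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:class}}]
Start with an ADMG in the class whose largest head has size $h^*$, and apply (a) and (b) to obtain a MAG $\mathcal H$. These steps preserve the parameterizing sets and lose no ancestor relation. By Proposition \ref{prop:constrained}, the heads of $\mathcal H$ have at most $h^*$ vertices. In $\mathcal H$, every edge $a \oto b$ of the PAG appears as $a \to b$, and every $\oo$ edge is directed. We show that $w^*$ is an admissible weight for $\mathcal H$.

\smallskip\noindent
\textit{Edges into a bucket.} Suppose the PAG contains $a \sto b \oo c$. By (c), it contains $a \sto c$. Iterating, $a$ has an edge into every vertex of the bucket of $b$, and so lies outside that bucket. If $a \leftrightarrow b$, then also $a \leftrightarrow c$. Indeed, $a \to c$ is excluded by the second part of (c), and $a \oto c$ would force $b \sto c$ by the first part. Therefore all edges within a bucket are $\oo$ edges. Moreover, in $\mathcal H$ the members of a bucket have the same siblings and the same parents outside the bucket.

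\smallskip\noindent
\textit{Roots.} By (a), $\mathcal H$ induces on each bucket a connected DAG without unshielded colliders. A shortest path in this DAG has no collider, so any two of its vertices have a common ancestor in it. It therefore has a unique source, the \textit{root}, which is an ancestor of the whole bucket. If there is an arrow between two buckets, then a vertex of the first is a parent of the root of the second. Consequently, a root belongs to $\an(S)$ exactly when a bucket meeting $S$ can be reached from its bucket. Thus $w^*$ is the weight obtained from the base $\max(1, h^*-1)$ at the roots and the base $1$ elsewhere.

\smallskip\noindent
\textit{The other vertices are passive.} Let $v$ lie in a bucket with root $r \neq v$. Let $A$ be ancestral, let $b, v \in \ba(A)$ be distinct, and let $D$ be the district of $b$ in $\mathcal H_A$. If $v \notin D$, then removing $v$ changes neither $D$ nor its parents. If $v \in D$, then $v$ has a sibling in $D$. So every member of its bucket that lies in $A$, including $r$, lies in $D$. A bi-directed path through $v$ can be rerouted through $r$, so $D \sm v$ is the district of $b$ in $\mathcal H_{A \sm v}$. Each parent of $v$ is either in its bucket, and hence in $D \sm v$, or is a parent of $r$. In both cases we obtain $\cl_{A \sm v}(b) = \cl_A(b) \sm v$.

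\smallskip
Only roots can therefore contribute to \eqref{eq:adm}, and at most $h^*-1$ of them do. Hence $w^*$ is admissible for $\mathcal H$. The conclusions transfer to $\G$, since $\I(\G) = \I(\mathcal H)$ and $n_\G = n_{\mathcal H}$. For (\textit{i}), both $w^*$ and $n_\G$ depend only on the class, and $\I(u^*_\G) = \I(\G)$. For (\textit{ii}), $h^* \leq 2$ gives $w^* = 1$.
\end{proof}

\subsection{Necessity of the Weights}

The proof of Theorem \ref{thm:need} starts from two stationary points of a Kikuchi entropy approximation. That such approximations need not be maximized by the uniform distribution was observed by \citet{yfw}.

Take the Steiner system $S(3,6,22)$ \citep{witt}. It has a set $\Omega$ of $22$ points and $77$ blocks of six points, and any three points lie in exactly one block. Let $\Delta$ be the family of subsets of blocks with at most four points. It contains $231$ pairs, $1540$ triples and $1155$ quadruples. Each triple lies in $3$ of these quadruples, and each pair lies in $20$ triples and $30$ quadruples.

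For a positive density $r$ on $\{-1,1\}^\Omega$ with respect to the uniform distribution, put
\[
    \Lambda r \equiv \sum_{S \in \Delta} \sum_{T \subseteq S} (-1)^{|S \sm T|} \log r_T.
\]

\begin{lem}
\label{lem:signs}
There are positive densities $r^+$, $r^-$ and algebraic numbers $\rho_+ > 1 > \rho_- > 0$ such that $\Lambda r^\pm$ is the constant function $-\log \rho_\pm$.
\end{lem}

\begin{proof}
If the one-dimensional margins of $r$ are uniform, then the counts above give
\begin{equation}
\label{eq:kikuchi}
    \Lambda r = \sum_{S \in \Delta,\, |S|=4} \log r_S \;-\; 2 \sum_{|S|=3} \log r_S \;+\; 11 \sum_{|S|=2} \log r_S.
\end{equation}
For $z \geq 1$, draw $\zeta$ from the normal law with mean $0$ and variance $\frac12 \log z$, reweighted by $\cosh^4 \zeta$. Given $\zeta$, draw independent signs $y_i$ with probabilities proportional to $\exp(\zeta y_i)$. Let $r^z > 0$ be the density of $y$. Its one-dimensional margins are uniform by symmetry.

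Let $e_S$ count the pairs in $S$ whose signs agree. If $|S| = 4$ and $m = \sum_{i \in S} y_i$, then $r^z_S \propto z^{m^2/4} \propto z^{e_S}$. Put $q = (z^6+z^3)/(z^3+z^2) = z^3 - z^2 + z$. Summing out one sign and then another gives
\[
    r^z_S \propto q^{e_S/2} \quad (|S| = 3), \qquad r^z_S \propto \Big( \frac{q+1}{2} \Big)^{e_S} \quad (|S| = 2).
\]
By \eqref{eq:kikuchi}, $\Lambda r^z - g(z)\, e_\Omega$ does not depend on $y$, where
\[
    g(z) = 30 \log z - 20 \log q + 11 \log \frac{q+1}{2}.
\]

Let $c(z) = \E_z \Lambda r^z$, with the expectation taken under $r^z$. Since $\E_z \partial_z \log r^z_S = 0$, we have $c'(z) = g(z)\, \partial_z \E_z e_\Omega$. Also, $\E_z e_\Omega = 231 (q+1)/(q+3)$ has a positive derivative. So $c'$ has the sign of $g$.

Now $c(1) = 0$, $g(1) = 0$ and $g'(1) = 30 - 40 + 11 = 1$. Hence $c$ is positive just to the right of $1$. As $z \to \infty$, we have $g(z) \sim 3 \log z$, so $c$ is eventually increasing. Moreover, $\E_z \log r^z_S \to (|S|-1) \log 2$ for $2 \leq |S| \leq 4$, so
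\[
    c(z) \to (3 \cdot 1155 - 4 \cdot 1540 + 11 \cdot 231) \log 2 = -154 \log 2.
\]
It follows that $c$ attains a positive maximum and a negative minimum in $(1,\infty)$. At both points $g = 0$, so $\Lambda r^z$ is the constant $c(z)$.

Both points solve $z^{30} (q+1)^{11} = 2^{11} q^{20}$, whose sides have different degrees, so they are algebraic. The margins in \eqref{eq:kikuchi} are rational functions of $z$ over $\mathbb Q$, so $\exp(-c(z))$ is algebraic as well. Take $r^+$ at the minimum and $r^-$ at the maximum.
\end{proof}

Put $r^0 = 1$ and $\rho_0 = 1$. The next lemma balances the three constants on a finite space, using a matrix argument in the spirit of \citet{lind}.

\begin{lem}
\label{lem:balance}
There are independent random variables $\alpha$, $\beta$ with finitely many values and a function $\epsilon = \epsilon(\alpha,\beta) \in \{+,-,0\}$, not almost surely $0$, such that $\E[\rho_\epsilon \mid \alpha] = \E[\rho_\epsilon \mid \beta] = 1$.
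\end{lem}

\begin{proof}
The number $\xi = (\rho_+ - 1)/(1 - \rho_-)$ is positive and algebraic. Let $C$ be the companion matrix of its minimal polynomial over $\mathbb Q$. Then $\xi$ is a simple eigenvalue of $C$, with real left and right eigenvectors $\lambda$ and $\pi$ such that $\lambda^\top \pi = 1$. Some real change of basis makes all entries of $\lambda$ and $\pi$ positive. This is an open condition, so a rational change of basis does too, and we apply it.

The eigenprojection $\pi \lambda^\top$ is a real polynomial in $C$. Both it and $C \pi \lambda^\top = \xi \pi \lambda^\top$ have positive entries. Approximate the polynomial by a rational one and clear denominators. This gives matrices $B^+$ and $B^- = C B^+$ of positive integers that commute with $C$. Therefore
\[
    (\xi B^+ - B^-)\, \pi = 0 \qquad \text{and} \qquad \lambda^\top (\xi B^+ - B^-) = 0.
\]

Choose an integer $k$ larger than every entry of $B^+ + B^-$. Let $\alpha = (i,s)$ and $\beta = (j,s')$ have independent components, where $i$ and $j$ have laws proportional to $\lambda$ and $\pi$, and $s$, $s'$ are uniform modulo $k$. Given $i$ and $j$, set $\epsilon = +$ for $B^+_{ij}$ values of $s - s'$, set $\epsilon = -$ for $B^-_{ij}$ other values, and set $\epsilon = 0$ for the rest. Averaging $\rho_\epsilon - 1$ over either $s$ or $s'$ gives $(1 - \rho_-)(\xi B^+ - B^-)_{ij}/k$. This averages to zero over either $i$ or $j$.
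\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:need}}]
The equation says that $\sum_{N \in \N(\G)} \phi_N = 0$. Give the vertices outside the induced path independent fair bits. Then $\phi_N = 0$ for every constrained set containing one of them, so we may assume that $\G$ is the path. Call its endpoints $a$ and $b$, and identify its $1155$ inner vertices with the quadruples $F \in \Delta$.

Define a product probability measure $\nu$ as follows. Let $x_a = (\alpha,\sigma)$ and $x_b = (\beta,\sigma')$, where $\alpha$, $\beta$ come from Lemma \ref{lem:balance} and $\sigma, \sigma' \in \{-1,1\}^\Omega$. Let $x_F = (s_{F,i})_{i \in \Omega \sm F}$ be a vector of signs. Under $\nu$, all signs are independent and uniform. Put
\[
    y_i = \sigma_i\, \sigma'_i \prod_{F \not\ni i} s_{F,i}, \qquad f(x) = \rho_\epsilon\, r^\epsilon(y) > 0.
\]
Integrating over $\sigma$ gives $\rho_\epsilon$, and then integrating over $\alpha$ gives $1$. The same holds for $\sigma'$ and $\beta$. Hence $f$ is a density with respect to $\nu$, and $f_S = 1$ unless $S$ contains both $a$ and $b$. Since $f_{ab} = \rho_\epsilon$ is not identically $1$, the endpoints are dependent. They are \textit{m}-separated by $\es$, so the global Markov property fails.

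Let $J$ be a non-empty set of inner vertices, and let $\cap J$ be the intersection of these quadruples. Integrating out $x_J$ makes the signs $y_i$ with $i \notin \cap J$ independent and uniform, and leaves the others unchanged. Therefore $f_{V \sm J} = \rho_\epsilon\, r^\epsilon_{\cap J}(y)$.

The only connected set containing $a$ and $b$ is $V$, so $\sum_{M \in \M(\G)} \phi_M = \phi_V$. Hence
\begin{align*}
    \log f - \sum_{M \in \M(\G)} \phi_M
    &= \sum_{J \neq \es} (-1)^{|J|+1} \log f_{V \sm J} \\
    &= \log \rho_\epsilon + \sum_{J \neq \es} (-1)^{|J|+1} \log r^\epsilon_{\cap J}(y).
\end{align*}
Expand each $\log r^\epsilon_{\cap J}$ into the interaction terms of $r^\epsilon$. By inclusion--exclusion, the term of $S \subseteq \Omega$ has total coefficient $1$ if $S$ lies in a quadruple of $\Delta$, and $0$ otherwise. The last sum is therefore $\Lambda r^\epsilon = -\log \rho_\epsilon$, and the right side vanishes for all $x$.
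\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sharp}}]
(\textit{i}): The Petersen graph is cubic, with ten vertices and girth five. The disconnected sets of its complement are therefore the vertex sets of its stars: $15$ pairs, $30$ triples and $10$ quadruples. Form $\G$ from the complement by replacing each vertex with a clique of $h/10$ vertices, and joining the cliques of adjacent vertices completely. This graph is connected, so $V$ is a head. A set is disconnected in $\G$ exactly when the set of cliques it meets is disconnected.

Let $P_1$ make all variables equal to one fair bit. Then $\phi_N = (-1)^{|N|} \log 2$ almost surely for $N \neq \es$. Put $s = 1 - (1 - 1/\kappa)^{h/10}$. The sum of $(-1/\kappa)^{|S|}$ over the non-empty subsets $S$ of one clique is $-s$. Hence
\[
    \sum_{N \in \N(\G)} w(N)\, \phi_N = \kappa^h\, (15 s^2 - 30 s^3 + 10 s^4) \log 2.
\]
Since $\kappa \leq h/11$, we have $1 \geq s \geq 1 - e^{-1.1} > 2/3$, so this constant is negative.

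Let $P_2$ make two non-adjacent variables equal to one fair bit, and all others constant. The same sum is then $\kappa^{h-2} \log 2 > 0$. Both constants are rational multiples of $\log 2$, and interaction terms add when independent measures are combined coordinatewise. A suitable product of copies of $P_1$ and $P_2$ thus satisfies the equation. In this product two non-adjacent variables are dependent.

\medskip\noindent
(\textit{ii}): Join two vertices by $p/2 - 1$ internally disjoint paths, each with two inner vertices. Deleting one inner vertex from each path leaves a maximal disconnected set. So there are at least $2^{p/2-1}$ maximal constrained sets.

By \eqref{eq:chain}, we can write $a = \sum_\tau k_\tau \delta_\tau$ with $k_\tau > 0$ and each $\tau$ of the form $\seq{v,v' \mid Z}$. These triples lie in $\I(\mu a) = \I(\G)$. Every constrained set $N$ is covered by a member of $\I(\mu a)$, so the integer $a(N)$ is at least $1$. If $N$ is maximal, then it is covered only by triples with $vv'Z = N$. Therefore $\sum_\tau k_\tau \geq 2^{p/2-1}$. Each $\tau$ covers exactly one pair, so $\sum_\tau k_\tau = \sum_{|S|=2} a(S)$. There are fewer than $p^2/2$ pairs, which gives the bound.
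\end{proof}

\subsection{Consistency}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:score}}]
In both families, the defect is a smooth function of the parameter near $P$, and the error of the estimate is $O_p(n^{-1/2})$. By Theorem \ref{thm:class}, the defect is non-negative and vanishes exactly on the model. If $P$ is Markov for a graph, then the defect and its gradient vanish at $P$, so $n$ times the defect at $\hat P$ is $O_p(1)$. Otherwise the defect at $\hat P$ converges to a positive constant.

Hence $\mathrm{BIC}_{\mathrm W}(\G) - \mathrm{BIC}_{\mathrm W}(\G')$ grows linearly in $n$ when $P$ is not Markov for $\G'$. When $P$ is Markov for both graphs, the difference equals $\frac12 [\dim(\G') - \dim(\G)] \log n + O_p(1)$.
\end{proof}

\end{document}
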